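\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ML}{\mathfrak{M}_L}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\dMH}{d_{\mathrm{MH}}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\He}{He}

\title{The distance induced by Lipschitz Markov decision processes: sharp guarantees and minimax optimal ambiguity sets}
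\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance guarantees for robust Markov decision processes (RMDPs) are usually derived from a distance between disturbance distributions that is chosen in advance. We ask which distance the decision problems themselves induce. For discounted models with bounded Lipschitz costs and Lipschitz dynamics on Borel spaces, we give a formula that determines the worst-case performance loss of every ambiguity set at every true distribution, up to universal constants. The product of the discount factor and the Lipschitz constant is unrestricted. The formula leads to a multiscale Hellinger ambiguity set on $[0,1]^m$ that is minimax optimal for all horizons and Lipschitz constants $L\ge1$ at once, up to a logarithm when $m=2$. For scalar disturbances, nonexpansive dynamics, and effective horizon $H$, the sample complexity of accuracy $\delta$ is of order $H^{7/2}/\delta^2$, whereas Wasserstein confidence balls need $H^4/\delta^2$ samples. For sufficiently expansive dynamics they need the square of the optimal number. We also show that the empirical MDP can lose a factor of order $H$ against the robust policy.
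\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a Markov decision process (MDP) with dynamics $x_{t+1}=F(x_t,a_t,w_t)$, stage costs $c(x_t,a_t,w_t)$, and discount factor $\alpha$. The disturbances $w_t\in\W$ are independent with common distribution $\mu$. For a history-dependent randomized policy $\pi$, put
\[
J_\mu(\pi,x)\defeq\E^\pi\Big[\sum_{t\ge1}\alpha^{t-1}c(x_t,a_t,w_t)\,\Big|\,x_1=x\Big],\qquad J^*_\mu(x)\defeq\inf_\pi J_\mu(\pi,x).
\]
We measure a policy by its regret over all initial states,
\[
\Reg_\mu(\pi)\defeq\sup_x\big(J_\mu(\pi,x)-J_\mu^*(x)\big).
\]
Suppose that $F$ and $c$ are known, while $\mu$ is seen only through the empirical distribution $\hat\mu^N$ of $N$ samples. A data-driven robust MDP (RMDP) then plans against an adversary who picks the distribution of each disturbance from a ball $\cP=\{\nu:d(\nu,\hat\mu^N)\le\epsilon\}$.

Ramani \cite{ramani} analyzes this procedure through two axioms on the distance $d$. The ball must contain $\mu$ with high probability, and the bounded Lipschitz metric $\beta$ must satisfy $\beta\le\psi(d)$ for a modulus $\psi$. Let $H\defeq1/(1-\alpha)$. If $c$ is $1$-Lipschitz with values in $[0,1]$, $F$ is $L$-Lipschitz, and $\alpha L<1$, then Theorem 6 of \cite{ramani} bounds the regret of the robust policy, with high probability, by
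\begin{equation}\label{eq:ramani}
2\psi(\epsilon)\Delta,\qquad \Delta=H^2+\frac{H}{1-\alpha L}.
\end{equation}
Every distance is thus judged by comparison with $\beta$. We ask whether this is the right comparison. \emph{Which distance between disturbance distributions does this class of MDPs itself induce, and which ambiguity set is best when judged by that distance?}

\subsection{Contributions of this paper}
Our results hold for all $\alpha\in[1/2,1)$ and $L\ge1$. The condition $\alpha L<1$ is not needed.

{\bf 1. A two-sided guarantee for every ambiguity set.} We define a quantity $D(\mu,\cP)$ from test functions of a single disturbance. Theorem~\ref{thm:main} shows that it equals, up to universal constants, both the worst-case regret of the robust policy and the worst-case excess of the robust value over $J^*_\mu$.

{\bf 2. The price of a distribution shift.} For every pair $\mu,\nu$, Theorem~\ref{thm:pair} shows that $D(\mu,\nu)$ is the order of the largest possible change in the optimal value. It is also the order of the smallest regret that one policy can guarantee under both distributions.

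{\bf 3. A minimax optimal ambiguity set.} On $[0,1]^m$ we construct a distance that satisfies the axioms of \cite{ramani}, has an explicit radius, and does not depend on $\alpha$ or $L$. For $m\neq2$, no learning rule improves on its RMDP by more than a factor depending on $m$ and the confidence level (Theorems~\ref{thm:rate} and~\ref{thm:minimax}). For $m=1$, none of the seven distances listed in \cite{ramani} gives both coverage and this rate (Section~\ref{sec:distances}).

{\bf 4. A separation from empirical MDPs.} For expansive dynamics, the worst-case regret of the empirical optimal policy can exceed that of the robust policy by a factor of order $H$ (Theorem~\ref{thm:emp}).

\subsection{Literature review}
M\"uller \cite{muller} bounded changes in the value function by integral probability metrics whose test functions contain the value functions. Continuity and robustness under model perturbation are studied in \cite{decore,kara}. Quantitative upper bounds, in terms of a prescribed metric or of the value function at hand, appear in \cite{bozkurt,neufeld,zhou}. The Wasserstein bounds among them are linear in the distance and rely on a Lipschitz value function, which is typically ensured by a condition such as $\alpha L<1$. Without such a condition the value function is still H\"older continuous; see, for example, \cite{maran}. We know of no earlier bound for this class of MDPs that is attained, up to universal constants, at every pair of distributions. The closest result of that kind is the constant-factor formula of Avital, Kontorovich, Vershynin, and Zou \cite{avital} for the total variation distance between product measures. That problem involves no metric on $\W$, controller, or adversary.

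Data-driven RMDPs with Wasserstein confidence balls were analyzed by Yang \cite{yang} before the general treatment in \cite{ramani}. Rates for the Wasserstein distance itself are in \cite{fournier,singh}. Better rates are available under additional structure, such as finitely many disturbance values \cite{wan}, further regularity \cite{zhou}, margin conditions \cite{wbg}, or a single-stage loss class of limited complexity \cite{gao}. The minimax results of \cite{wang} concern a different target, the value of a robust problem with fixed radius.

Our proofs borrow three ideas. The first is to bound the total variance along a trajectory, as in \cite{azar}; we apply it to each remainder of value iteration, under adversarial dynamics. The second is the grouping of scales used to prove $K$-divisibility in interpolation theory \cite{bk}. The third is the dyadic decomposition used for Wasserstein rates \cite{fournier} and for multiscale confidence sets \cite{castillo}.

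\subsection{Notation and Preliminaries}
The disturbance space $(\W,\rho)$ is a Borel subset of a complete separable metric space. Its set of probability distributions $\mathcal M(\W)$ carries the weak topology. We write $\nu f=\int f\,d\nu$, $a\wedge b=\min\{a,b\}$, and $\Lip f$ for the Lipschitz constant of $f$. Thus $\beta(\mu,\nu)=\sup\{(\nu-\mu)f:\|f\|_\infty+\Lip f\le1\}$. The symbols $C,C_m,c_m$ denote positive constants that depend at most on their subscript and may change between occurrences. Unless stated otherwise, $\asymp$ means equality up to universal constants. For $b\ge1$ and $r\ge0$, let
\[
\Psi_b(r)\defeq\sum_{k\ge0}\alpha^k\,(1\wedge b^kr).
\]
Note that $\Psi_1(r)=H(1\wedge r)$ and that $\Psi_b(ar)\le a\Psi_b(r)$ for $a\ge1$.

\section{The robust Markov decision model}
Fix $\W$, $\alpha\in[1/2,1)$, and $L\ge1$. Let $\ML$ be the class of models $M=(\X,\mathbb A,F,c)$ that satisfy the following assumption.

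\begin{assum}\label{as:model}
The state space $\X$ is a Borel space with a given metric. The action space $\mathbb A$ is a compact metric space, and all actions are always feasible. The maps $F$ and $c$ are continuous, and $0\le c\le1$. In each of the variables $x$ and $w$, the cost $c$ is $1$-Lipschitz and $F$ is $L$-Lipschitz.
\end{assum}

After rescaling the cost and both metrics, this is Assumption 6 of \cite{ramani} with the condition $\alpha L<1$ removed.

An \emph{ambiguity set} is a nonempty $\sigma$-compact set $\cP\subseteq\mathcal M(\W)$. At stage $t$ the adversary sees the history and $a_t$, and chooses $\nu_t\in\cP$, possibly at random. Then $w_t$ is drawn from $\nu_t$. The robust value $\tilde J_\cP(x)$ is the infimum over policies of the supremum over adversaries of the expected discounted cost. Under Assumption~\ref{as:model}, some deterministic stationary policy attains this infimum at every $x$; see \cite[Theorems 4.1 and 4.2]{gonzalez} and \cite[Theorem 1]{ramani}. We denote any such policy by $\hat\pi_\cP$. Since the adversary may always play the same distribution,
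\begin{equation}\label{eq:cert}
J^*_\mu\le J_\mu(\hat\pi_\cP,\cdot)\le\tilde J_\cP\qquad\text{whenever }\mu\in\cP.
\end{equation}

\section{Sharp performance guarantees}\label{sec:main}
Sections~\ref{sec:induced} and~\ref{sec:ood} treat an arbitrary disturbance space. Sections~\ref{sec:rate} and~\ref{sec:sample} apply the results to the cube. Proofs are deferred to the appendices.

\subsection{The induced distance}\label{sec:induced}
\begin{defn}
For $\lambda>0$ and $\mu,\nu\in\mathcal M(\W)$, let
\begin{gather*}
\cF_\lambda(\mu)\defeq\big\{f:\ \|f\|_\infty\le1,\ \Lip f\le\lambda,\ \mu f^2\le1/H\big\},\\
\kappa_\lambda(\mu,\nu)\defeq H\sup_{f\in\cF_\lambda(\mu)}(\nu-\mu)f,\qquad
D(\mu,\nu)\defeq\sum_{k\ge0}\alpha^k\big(1\wedge\kappa_{L^k}(\mu,\nu)\big).
\end{gather*}
\end{defn}

The formula can be read as follows. After $k$ steps, the dynamics can resolve a disturbance at scale $L^{-k}$. The state can also add up about $H$ values of a test function. Because the cost is bounded, such a sum is useful only if its variance is of order one, which is the constraint $\mu f^2\le1/H$.

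An adversary may divide its time among several distributions, so we extend the definition. Let $\mu,\nu$ be random elements of $\mathcal M(\W)$ on a probability space $\Omega$. The test functions are now jointly measurable maps $f(\omega,w)$. The bounds on $\|f\|_\infty$ and $\Lip f$ are required for every $\omega$, while $\mu f^2$ and $(\nu-\mu)f$ are replaced by their expectations. The original definition is the case in which $\Omega$ is a point. For nonrandom $\mu$, set
\[
D(\mu,\cP)\defeq\sup\{D(\mu,\bnu):\ \bnu\text{ is a random element of }\cP\}.
\]

\begin{thm}\label{thm:main}
For every ambiguity set $\cP$ and every $\mu\in\cP$,
\[
\frac{D(\mu,\cP)}{400}\ \le\ \sup_{M\in\ML}\Reg_\mu(\hat\pi_\cP)\ \le\ \sup_{M\in\ML}\big\|\tilde J_\cP-J_\mu^*\big\|_\infty\ \le\ 400\,D(\mu,\cP).
\]
The first inequality holds in a single two-action model $M^\star\in\ML$ that depends only on $(\W,\alpha,L)$. It holds there for every choice of $\hat\pi_\cP$, even if $\mu\notin\cP$.
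\end{thm}

In applications the random elements can be removed by the bounds (Lemma~\ref{lem:basic})
\begin{equation}\label{eq:sandwich}
\sup_{\nu\in\cP}D(\mu,\nu)\le D(\mu,\cP)\le2\sum_{k\ge0}\alpha^k\Big(1\wedge\sup_{\nu\in\cP}\kappa_{L^k}(\mu,\nu)\Big).
\end{equation}
For $L=1$ the two ends differ by a factor of two. In that case an ambiguity set containing $\mu$ guarantees regret of order $\delta$ over $\ML$ if and only if all its members satisfy $D(\mu,\nu)=O(\delta)$. This is the necessary and sufficient form of the axiom $\beta\le\psi(d)$.

Dropping the second-moment constraint gives $\kappa_\lambda\le H(1+\lambda)\beta$. If $\alpha L<1$, dropping the truncation at $1$ as well gives $D(\mu,\cP)\le\Delta\sup_{\nu\in\cP}\beta(\mu,\nu)$, with exactly the $\Delta$ of \eqref{eq:ramani}. So Theorem~\ref{thm:main} recovers that bound up to a universal constant and shows that these two relaxations are its only losses in terms of $\beta$.

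\subsection{Out-of-distribution performance}\label{sec:ood}
\begin{thm}\label{thm:pair}
For all $\mu,\nu\in\mathcal M(\W)$,
\[
\sup_{M\in\ML}\|J^*_\mu-J^*_\nu\|_\infty\ \asymp\ D(\mu,\nu)\ \asymp\ \sup_{M\in\ML}\ \inf_\pi\ \max\{\Reg_\mu(\pi),\Reg_\nu(\pi)\}.
\]
\end{thm}

Two examples on $[0,1]$ show what $\beta$ misses. Moving a point mass by $r$ gives $D(\delta_0,\delta_r)=\Psi_L(Hr)$. Next let $\mu$ be uniform on $\{0,r\}$, and let $\nu$ move a mass $\eta\le1/(2\sqrt H)$ from one atom to the other. Then $\kappa_\lambda=H\eta\min\{\lambda r,2/\sqrt H\}$, so
\[
D(\mu,\nu)=2\sqrt H\,\eta\ \Psi_L\big(r\sqrt H/2\big).
\]
Here a Hellinger-type factor multiplies a transport factor. For $L=1$, a shift by $\eta$ can cost $H^2\eta$, whereas a bias $\eta$ in a fair coin on $\{0,1\}$ costs only order $H^{3/2}\eta$. Both perturbations have $\beta\asymp\eta$.

\subsection{Probabilistic convergence rate}\label{sec:rate}
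From now on $\W=[0,1]^m$ with the maximum norm. For $j\ge0$, let $\Gamma_j=\{0,2^{-j},\dots,1\}^m$. The hat functions $b_{j,z}(w)=\prod_{i=1}^m(1-2^j|w_i-z_i|)_+$, $z\in\Gamma_j$, sum to one. Hence $\nu^{(j)}(z)\defeq\nu b_{j,z}$ is a distribution on $\Gamma_j$. Define the \emph{multiscale Hellinger distance}
\[
\dMH(\nu,\xi)\defeq\sup_{j\ge0}2^{-jm/2}\He_j(\nu,\xi),\qquad \He_j(\nu,\xi)\defeq\Big\|\sqrt{\nu^{(j)}}-\sqrt{\xi^{(j)}}\Big\|_2 .
\]
It is symmetric and satisfies the triangle inequality. Each $\He_j^2$ is convex, weakly continuous, and at most $2$, so the balls of $\dMH$ are convex and compact. Lemmas~\ref{lem:conc} and~\ref{lem:mh} verify the remaining axioms of \cite{ramani}. Put
\[
\epsilon^N_\gamma\defeq\sqrt{\frac{2^{m+1}+2\log(2/\gamma)}{N}},\qquad
\cE_m(\epsilon)\defeq\begin{cases}\Psi_{\sqrt L}(H^{3/4}\epsilon),&m=1,\\ \Psi_L(H\epsilon^{2/m}),&m\ge2.\end{cases}
\]

\begin{thm}\label{thm:rate}
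Let $m\ne2$, $\gamma\in(0,1)$, and $\cP=\{\nu:\dMH(\nu,\hat\mu^N)\le\epsilon^N_\gamma\}$. For every $\mu$, with probability at least $1-\gamma$,
\[
J^*_\mu(x)\le J_\mu(\hat\pi_\cP,x)\le\tilde J_\cP(x)\le J^*_\mu(x)+C_m\,\cE_m(\epsilon^N_\gamma)
\]
simultaneously for all $\alpha\in[1/2,1)$, $L\ge1$, $M\in\ML$, and $x\in\X$. For $m=2$ the same holds with an additional factor $\log(eN)$ in the last term.
\end{thm}

\subsection{Sample complexity}\label{sec:sample}
The next theorem applies to every learning rule, whether or not it uses an ambiguity set.

\begin{thm}\label{thm:minimax}
Let $m,N\ge1$. For every measurable rule that maps $N$ samples to a policy $\pi$ of the model $M^\star$, there is a $\mu$ under which
\[
\Reg_\mu(\pi)\ge c_m\,\cE_m(N^{-1/2})
\]
with probability at least $c_m$.
\end{thm}

For $L>1$, let $\theta\defeq\log(1/\alpha)/\log L$. Splitting the series $\Psi_b(r)$ at the first $k$ with $b^kr\ge1$ gives the following consequence of Theorems~\ref{thm:rate} and~\ref{thm:minimax}.

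\begin{cor}\label{cor:rates}
Fix $m\neq2$ and $\gamma<c_m$. Constants below may depend on $m$ and $\gamma$.

\noindent(a) Let $L=1$ and $\delta<c_mH$. The number of samples needed to guarantee regret at most $\delta$ with probability $1-\gamma$ is of order $H^{7/2}/\delta^2$ for $m=1$, and of order $(H^2/\delta)^m$ for $m\ge3$.

\noindent(b) Fix also $\alpha$ and $L>1$. As $N\to\infty$, the minimax regret is of order $N^{-\min\{\theta,1/2\}}$ for $m=1$, and of order $N^{-\min\{\theta,1\}/m}$ for $m\ge3$. There is an additional factor $\log N$ at $\theta=1/2$ and at $\theta=1$, respectively.
\end{cor}

For $m\ge3$ and $L=1$, part (a) shows that the sufficient sample size in \cite[Section 3.4]{ramani} is also necessary. For $m=1$, part (b) shows that the rate $N^{-1/2}$ is attainable exactly when $\alpha^2L<1$, a weaker condition than $\alpha L<1$.

\section{Empirical MDPs versus data-driven RMDPs}
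Theorem 8 of \cite{ramani} shows that the optimal value of the empirical MDP can fail to bound the true cost of its policy. We show that the policy itself can be much worse than the robust one. An \emph{empirical optimal policy} is a deterministic stationary policy that is optimal at every state when the disturbances have distribution $\hat\mu^N$.

\begin{thm}\label{thm:emp}
Let $L\ge2$ and $H\ge8$. Then $\cE_m(\epsilon)\le8H\epsilon^{2\theta/m}$. On the other hand, for every $N$ there are a two-action model in $\ML$ and a distribution $\mu$ such that, almost surely, every empirical optimal policy $\pi$ has
\[
\Reg_\mu(\pi)\ge\tfrac1{100}\min\{H,\ H^2N^{-\theta/m}\}.
\]
\end{thm}

For $m\ne2$ and fixed $\gamma$, the robust policy of Theorem~\ref{thm:rate} therefore has regret $O(HN^{-\theta/m})$. The empirical policy loses a factor of order $H$ once $N\ge H^{m/\theta}$. This sample size is exponential in $H$, but by Theorem~\ref{thm:minimax} any rule needs exponentially many samples in this regime to make the regret a small fraction of $H$. In the example, the empirical policy keeps paying for a gamble that it believes cannot fail.

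\section{Distances that do not attain the optimal rate}\label{sec:distances}
Seven distances are listed in \cite{ramani}. The total variation, Hellinger, Kullback--Leibler, and $\chi^2$ distances take their largest value between an atomless $\mu$ and $\hat\mu^N$, so they do not satisfy the concentration axiom on $[0,1]$. The other three satisfy it at the following price.

\begin{prop}\label{prop:wass}
Let $m=1$ and $\mu=(\delta_0+\delta_1)/2$. Let $\cP$ be a $1$-Wasserstein, bounded Lipschitz, or Prokhorov ball about $\hat\mu^N$ with a nonrandom radius. If $\cP$ contains $\mu$ with probability greater than $1/2$, then in $M^\star$, almost surely,
\[
\Reg_\mu(\hat\pi_\cP)\ge\Psi_L(HN^{-1/2})/4800 .
\]
\end{prop}

The table compares this lower bound with Corollary~\ref{cor:rates} for scalar disturbances.
\begin{center}
\begin{tabular}{l|l|c|c}
Regime & Quantity & $\dMH$ (optimal) & The three distances (at best)\\ \hline
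$L=1$ & sample complexity & $H^{7/2}/\delta^2$ & $H^4/\delta^2$\\
$1/\alpha<L<1/\alpha^2$ & regret & $N^{-1/2}$ & $N^{-\theta/2}$\\
$L>1/\alpha^2$ & regret & $N^{-\theta}$ & $N^{-\theta/2}$
\end{tabular}
\end{center}

\section{Conclusions}
We determined, up to universal constants, the distance that Lipschitz MDPs induce on disturbance distributions, and used it to construct a minimax optimal RMDP. The results are worst-case statements over models and initial states. The lower bounds use states that record the past, so smaller classes of models may admit better rates. We have not closed the logarithmic gap for $m=2$. For strictly contracting dynamics, our upper bounds apply with $L=1$ but need not be sharp.

\appendix
\section{Proofs for Sections~\ref{sec:induced} and~\ref{sec:ood}}
\subsection{Intermediate lemmas}
\begin{lem}\label{lem:basic}
Let $\mu,\nu$ be possibly random distributions.

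\noindent(a) For every bounded Lipschitz test function $f$,
\[
H|\E(\nu-\mu)f|\le\kappa_\lambda(\mu,\nu)\max\big\{\|f\|_\infty,\ \Lip f/\lambda,\ (H\,\E\mu f^2)^{1/2}\big\}.
\]
(b) As functions of $\lambda$, $\kappa_\lambda$ is nondecreasing and $\kappa_\lambda/\lambda$ is nonincreasing.

\noindent(c) $D(\nu,\mu)\le2D(\mu,\nu)$.

\noindent(d) The inequalities \eqref{eq:sandwich} hold.
\end{lem}
\begin{proof}
Parts (a) and (b) follow by scaling $f$.

For (c), it suffices to show that $\kappa_\lambda(\nu,\mu)\le2\kappa_\lambda(\mu,\nu)$ when $\kappa_\lambda(\mu,\nu)\le1$. Let $f\in\cF_\lambda(\nu)$ and $s=(H\,\E\mu f^2)^{1/2}$. Part (a) applied to $f^2$ gives $s^2\le1+\max\{2,s\}$, so $s\le2$. Now apply (a) to $f$.

For (d), the first inequality is immediate. If $f\in\cF_\lambda(\mu)$ is random, apply (a) at each $\omega$ to get $H(\bnu-\mu)f\le\sup_{\nu\in\cP}\kappa_\lambda(\mu,\nu)\,(1+(H\mu f^2)^{1/2})$. The last factor has expectation at most $2$.
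\end{proof}

Put $B_k\defeq H\alpha^k=\sum_{i\ge k}\alpha^i$ and $\Lambda_k\defeq\sum_{i<k}(\alpha L)^i$, so that $\Lambda_0=0$ and $\Lambda_{k+1}=1+\alpha L\Lambda_k$.

\begin{lem}\label{lem:sum}
Let $\phi:(0,\infty)\to[0,1]$ be nondecreasing with $\phi(\lambda)/\lambda$ nonincreasing, and let $K\ge1$. There are integers $0=k_0<\dots<k_r=K$ and numbers $\lambda_j>0$ such that
\[
\sum_{j<r}\phi(\lambda_j)\Big(B_{k_j}+\frac{\Lambda_{k_{j+1}}}{\lambda_j}\Big)\le18\sum_{k\ge0}\alpha^k\phi(L^k).
\]
\end{lem}
\begin{proof}
First ignore $K$. Let $k_{j+1}$ be the least $k>k_j$ with $B_k\le B_{k_j}/2$ and $\Lambda_k\ge2\Lambda_{k_j}$. If there is none, set $k_{j+1}=\infty$, write $\Lambda_\infty=\lim_k\Lambda_k$, and stop. Let $S_j=\sum_{k_j\le k<k_{j+1}}\alpha^k\phi(L^k)$. For finite $k_j$, put $\ell_j=L^{k_j}$. The two monotonicity properties give
\[
S_j\ge\phi(\ell_j)\,\frac{B_{k_j}}2,\qquad S_{j-1}\ge\frac{\phi(\ell_j)}{\ell_j}\,\frac{\Lambda_{k_j}}2\quad(j\ge1).
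\]

Suppose that $k_{j+1}<\infty$ and $B_{k_{j+1}-1}>B_{k_j}/2$. Then $B_{k_j}\le4B_{k_{j+1}}$, because $\alpha\ge1/2$. With $\lambda_j=\ell_{j+1}$, the $j$th term is at most $8S_{j+1}+2S_j$.

In the remaining cases we claim that $j\ge1$ and $\Lambda_{k_{j+1}}\le4\Lambda_{k_j}$. This is clear if $k_{j+1}=\infty$. Otherwise $k=k_{j+1}-1$ satisfies $B_k\le B_{k_j}/2$, so $k>k_j$, and minimality gives $\Lambda_k<2\Lambda_{k_j}$. In particular $j\ge1$. The ratios $\Lambda_{i+1}/\Lambda_i=\alpha L+1/\Lambda_i$ decrease, so $\Lambda_{k+1}/\Lambda_k\le\Lambda_{k_j+1}/\Lambda_{k_j}<2$. This proves the claim. With $\lambda_j=\ell_j$, the $j$th term is at most $2S_j+8S_{j-1}$.

The terms therefore sum to at most $18\sum_jS_j$. Finally, keep the $k_j$ that are below $K$ and replace the next one by $K$. This does not increase the sum.
\end{proof}

\begin{lem}\label{lem:realize}
Let $\Theta$ be a countable set of labels. For each $\vartheta\in\Theta$, $t\ge1$, and $a_{1:t}\in\{0,1\}^t$, let $c_t(\vartheta,a_{1:t},w_{1:t})\in[0,1]$ be $L^{t-s}$-Lipschitz in $w_s$ for every $s\le t$. Then some two-action model in $\ML$ has initial states $x_\vartheta$ from which the stage costs are the $c_t$.
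\end{lem}
\begin{proof}
Let $\X$ consist of all tuples $(\vartheta,a_{1:t},w_{1:t})$, $t\ge0$. Two tuples with the same $\vartheta$, $t$, and $a_{1:t}$ are at distance $1\wedge\sum_{s\le t}L^{t+1-s}\rho(w_s,w_s')$. All other pairs are at distance $1$. This is a countable disjoint union of Borel spaces. Let $F$ append $(a,w)$ to the tuple, and let $c$ be $c_{t+1}$ evaluated at the result. Appending a common $(a,w)$ multiplies distances by at most $L$, and changing $w$ moves the new state by at most $L\rho(w,w')$. The hypothesis and $0\le c\le1$ make $c$ $1$-Lipschitz in $x$ and in $w$.
\end{proof}

Let $n\defeq\lfloor H\rfloor$. Then $H/2\le n\le H$ and $\alpha^{n-1}\ge1/e$. Let $\cH_\lambda$ be the set of functions $\W^n\to[0,1]$ that are $\lambda$-Lipschitz in each variable. Each of them is a pointwise limit of functions of the form $1\wedge\min_{i\le I}\big(q_i+\lambda\sum_t\rho(w_t,z_{i,t})\big)$, with rational $q_i\ge0$ and with $z_{i,t}$ in a fixed countable dense set. These functions and the zero function form a countable set $\cH^0_\lambda\subseteq\cH_\lambda$.

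\begin{lem}\label{lem:tensor}
Let $\mu$ be nonrandom, and let $\nu_1,\dots,\nu_n$ be independent copies of $\bnu$. Then
\[
\E\sup_{h\in\cH^0_\lambda}(\nu_1\otimes\dots\otimes\nu_n-\mu^{\otimes n})h\ \ge\ \frac{1\wedge\kappa_\lambda(\mu,\bnu)}{144}.
\]
\end{lem}
\begin{proof}
By dominated convergence, the supremum may be taken over $\cH_\lambda$. Assume that $\kappa=\kappa_\lambda(\mu,\bnu)>0$, and choose $f\in\cF_\lambda(\mu)$ with $H\,\E(\bnu-\mu)f\ge\kappa/2$. Put
\[
s=\frac1{8\max\{1,\kappa\}},\qquad z=\E\mu e^{isf},\qquad z'=\E\bnu e^{isf}.
\]
Since $\operatorname{Re}z\ge1-s^2/(2H)$, we have $1\ge|z|\ge|z|^n\ge0.99$. Each of the functions
\[
\frac{\sin sf}{s},\qquad\frac{1-\cos sf}{s},\qquad\frac{2(sf-\sin sf)}{s^3}
\]
is the composition of $f$ with a $1$-Lipschitz function on $[-1,1]$ that vanishes at $0$. Hence each lies in $\cF_\lambda(\mu)$. The first two give $H|z'-z|\le2s\kappa\le1/4$. The third gives $H\operatorname{Im}(z'-z)\ge(s-s^3)\kappa/2\ge0.49\,s\kappa$.

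Let $\zeta=z'/z-1$ and $y=n|\zeta|$. Then $0.245\,s\kappa\le y\le1/2$, and
\[
|z'^n-z^n|=|z|^n\,|(1+\zeta)^n-1|\ge0.99\big(y-(e^y-1-y)\big)\ge0.99\,\frac y2\ge\frac{s\kappa}9=\frac{1\wedge\kappa}{72}.
\]
Write $\nu_t=\bnu(\omega_t)$ with independent $\omega_t$, and let $\eta=\arg(z'^n-z^n)$. For each $\omega_{1:n}$, the function
\[
h(w_{1:n})=\tfrac12+\tfrac12\cos\Big(s\sum_{t\le n}f(\omega_t,w_t)-\eta\Big)
\]
lies in $\cH_\lambda$. The expectation of $(\nu_1\otimes\dots\otimes\nu_n-\mu^{\otimes n})h$ equals $|z'^n-z^n|/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The middle inequality follows from \eqref{eq:cert}.

\begin{proof}[Proof of the upper bound]
Fix $M\in\ML$. Let $V_0=0$ and $V_k(x)=\min_a\mu\big[c(x,a,\cdot)+\alpha V_{k-1}(F(x,a,\cdot))\big]$. By induction,
\[
0\le V_{k+1}-V_k\le\alpha^k,\qquad\Lip V_k\le\Lambda_k,\qquad V_k\le J^*_\mu .
\]

\emph{Step 1: choice of a truncation level.} Call $K\ge1$ admissible if
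\begin{equation}\label{eq:adm}
\kappa_{\Lambda_K/B_{K-1}}(\nu,\mu)\le1\qquad\text{for all }\nu\in\cP,
\end{equation}
and call $K=0$ admissible as well. Note the order of the arguments in \eqref{eq:adm}. We will prove that every admissible $K$ satisfies
\begin{equation}\label{eq:claim}
\tilde J_\cP\le J^*_\mu+B_K+396\,D(\mu,\cP).
\end{equation}

This suffices. If arbitrarily large $K$ are admissible, let $K\to\infty$. Otherwise let $K$ be the largest admissible integer, and put $\lambda^*=\Lambda_{K+1}/B_K$. Some $\nu\in\cP$ has $\kappa_{\lambda^*}(\nu,\mu)>1$. Lemma~\ref{lem:basic}(b) then gives $D(\nu,\mu)\ge\sum_k\alpha^k(1\wedge L^k/\lambda^*)$. If $L^K\ge\lambda^*$, the terms with $k\ge K$ sum to $B_K$. If $L^K<\lambda^*$, the terms with $k\le K$ sum to $\Lambda_{K+1}/\lambda^*=B_K$. In both cases $B_K\le D(\nu,\mu)\le2D(\mu,\cP)$.

Inequality \eqref{eq:claim} is trivial for $K=0$, so fix an admissible $K\ge1$.

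\emph{Step 2: remainders of value iteration.} Let $\pi$ be a measurable selector attaining the minimum that defines $V_K$. Put $g_0=0$ and
\[
g_k(x,w)=c(x,\pi(x),w)+\alpha V_{k-1}(F(x,\pi(x),w)),\qquad1\le k\le K.
\]
Then $0\le g_{k+1}-g_k\le\alpha^k$ and $\Lip g_k(x,\cdot)\le\Lambda_k$. Also $\mu g_k(x,\cdot)\ge V_k(x)$, with equality for $k=K$. Define
\[
u_k=g_K-g_k\in[0,B_k],\qquad\bar u_k(x)=\mu u_k(x,\cdot)\le V_K(x)-V_k(x).
\]
Let $k<K$ and $x'=F(x,\pi(x),w)$. We have $(1-\alpha)(V_K-V_k)\le\alpha^k$ and $\alpha(V_K-V_{K-1})\le\alpha^k$. Hence
\begin{equation}\label{eq:drift}
\bar u_k(x')\le\alpha(V_{K-1}-V_k)(x')+2\alpha^k=u_{k+1}(x,w)+2\alpha^k\le u_k(x,w)+2\alpha^k.
\end{equation}

Run the stationary policy $\pi$ from any state $x_1$ against any adversary. Let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\alpha)\alpha^{t-1}$. Then $\bnu\defeq\nu_\tau$ is a random element of $\cP$ on the probability space of the trajectory and $\tau$. When their arguments are omitted, $g_k$, $u_k$, and $\bar u_k$ are evaluated at $x_\tau$.

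\emph{Step 3: a variance bound for each remainder.} We show that
\begin{equation}\label{eq:var}
\big(H\,\E\bnu(u_k-\bar u_k)^2\big)^{1/2}\le4.5\,B_k,\qquad0\le k\le K.
\end{equation}
Since $u_K=0$, assume $k<K$ and write $B=B_k$. Let $Z_t=(B-\bar u_k(x_t))^2\in[0,B^2]$. From $\E Z_\tau=(1-\alpha)Z_1+\alpha\,\E Z_{\tau+1}$ we get $\E Z_{\tau+1}-\E Z_\tau\le B^2/H$. The map $y\mapsto(B-y)^2$ is decreasing and $2B$-Lipschitz on $[0,B]$, so \eqref{eq:drift} gives $\E Z_{\tau+1}\ge\E\bnu(B-u_k)^2-4B^2/H$. Moreover,
\[
\bnu(B-u_k)^2=Z_\tau-2(B-\bar u_k)(\bnu-\mu)u_k+\bnu(u_k-\bar u_k)^2 .
\]
Together these yield
\begin{equation}\label{eq:self}
H\,\E\bnu(u_k-\bar u_k)^2\le5B^2+2BH\,\E|(\bnu-\mu)u_k|.
\end{equation}
Now $\Lambda_K/B_k\le\Lambda_K/B_{K-1}$. So \eqref{eq:adm} and Lemma~\ref{lem:basic}(a),(b) show that, for every $\nu\in\cP$,
\begin{equation}\label{eq:pointwise}
H|(\nu-\mu)f|\le2B_k+(H\nu f^2)^{1/2}\qquad\text{if }\|f\|_\infty\le B_k\text{ and }\Lip f\le2\Lambda_K.
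\end{equation}
Denote the left side of \eqref{eq:var} by $vB$. Apply \eqref{eq:pointwise} to $f=u_k-\bar u_k$, take expectations using Jensen's inequality, and substitute in \eqref{eq:self}. This gives $v^2\le9+2v$, and hence $v\le4.5$.

\emph{Step 4: summation over scales.} For $0\le k<l\le K$, let
\[
f=(g_l-g_k)-\mu(g_l-g_k)=(u_k-\bar u_k)-(u_l-\bar u_l).
\]
Then $\|f\|_\infty\le B_k$ and $\Lip f\le2\Lambda_l$, and \eqref{eq:var} gives $(H\,\E\bnu f^2)^{1/2}\le9B_k$. We bound $H\,\E(\bnu-\mu)f$ in two ways. By \eqref{eq:pointwise}, it is at most $11B_k$. By Lemma~\ref{lem:basic}(a) for the random pair $(\bnu,\mu)$, it is at most $9\kappa_\lambda(\bnu,\mu)(B_k+\Lambda_l/\lambda)$ for every $\lambda>0$. With $\phi(\lambda)=1\wedge\kappa_\lambda(\bnu,\mu)$, we obtain
\[
H\,\E(\bnu-\mu)(g_l-g_k)\le11\,\phi(\lambda)\,(B_k+\Lambda_l/\lambda).
\]
The function $\phi$ satisfies the hypotheses of Lemma~\ref{lem:sum}. Summing over the blocks of that lemma gives
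\[
H\,\E(\bnu-\mu)g_K\le198\,D(\bnu,\mu)\le396\,D(\mu,\cP).
\]

\emph{Step 5: the cost of $\pi$.} The cost at stage $t$ is
\[
g_K(x_t,w_t)-\alpha V_{K-1}(x_{t+1})\le g_K(x_t,w_t)-\alpha V_K(x_{t+1})+\alpha^K .
\]
Also $\E g_K(x_t,w_t)=\E\big[V_K(x_t)+(\nu_t-\mu)g_K(x_t,\cdot)\big]$. Multiply by $\alpha^{t-1}$ and sum over $t$. The terms in $V_K$ telescope, so the expected discounted cost is at most $V_K(x_1)+B_K+H\,\E(\bnu-\mu)g_K$. The adversary was arbitrary, which proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We construct $M^\star$ by Lemma~\ref{lem:realize}. A label consists of a rational $y\in[0,1]$ and a sequence $h=(h_k)_{k\ge0}$ with $h_k\in\cH^0_{L^k}$ and only finitely many nonzero terms. Costs vanish before stage $n$. The cost at stage $n+k$ is $h_k(w_1,\dots,w_n)$ if $a_1=1$, and $y$ if $a_1=0$. Later actions have no effect on costs.

If $w_{1:n}$ has distribution $Q$, action $1$ costs $R_h(Q)=\alpha^{n-1}\sum_k\alpha^kQh_k\in[0,\alpha^{n-1}H]$. Action $0$ costs $p=\alpha^{n-1}Hy$, and these values are dense in the same interval. Define
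\[
G(Q)\defeq\sup_h\big(R_h(Q)-R_h(\mu^{\otimes n})\big)=\alpha^{n-1}\sum_k\alpha^k\sup_{h_k\in\cH^0_{L^k}}(Q-\mu^{\otimes n})h_k .
\]
Since $144e<400$, Lemma~\ref{lem:tensor} gives
\begin{equation}\label{eq:G}
\E\,G(\nu_1\otimes\dots\otimes\nu_n)\ge D(\mu,\bnu)/400 .
\end{equation}
Fix $\nu_1,\dots,\nu_n\in\cP$ and let $Q$ be their product. The adversary can realize $Q$. Hence $\hat\pi_\cP$ takes action $0$ at every label with $p<R_h(Q)$, and its regret under $\mu$ there is at least $p-R_h(\mu^{\otimes n})$. It follows that $\Reg_\mu(\hat\pi_\cP)\ge G(Q)$. Now apply \eqref{eq:G} and take the supremum over $\bnu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}
\begin{proof}
Let $\cP=\{\mu,\nu\}$. By \eqref{eq:sandwich} and Lemma~\ref{lem:basic}(c), both $D(\mu,\cP)$ and $D(\nu,\cP)$ are at most $4D(\mu,\nu)$. Theorem~\ref{thm:main} gives $0\le\tilde J_\cP-J^*_\xi\le1600\,D(\mu,\nu)$ for $\xi\in\{\mu,\nu\}$. Both upper bounds follow, the second with $\pi=\hat\pi_\cP$.

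For the lower bounds, use $M^\star$ and let $G=G(\nu^{\otimes n})$. By \eqref{eq:G}, $G\ge D(\mu,\nu)/400$. At labels with $y=1$, the optimal value under $\xi$ is $R_h(\xi^{\otimes n})$, so $\|J^*_\mu-J^*_\nu\|_\infty\ge G$.

Next choose $h$ nearly attaining $G$, and $p$ nearly midway between $R_h(\mu^{\otimes n})$ and $R_h(\nu^{\otimes n})$. The first action precedes all observations, so its distribution is the same under $\mu$ and $\nu$. Up to an arbitrarily small error, action $0$ loses $G/2$ under $\mu$ and action $1$ loses $G/2$ under $\nu$. Thus every policy $\pi$ satisfies
\begin{equation}\label{eq:twopoint}
\Reg_\mu(\pi)+\Reg_\nu(\pi)\ge D(\mu,\nu)/800 .
\end{equation}
This proves the second lower bound.
\end{proof}

\section{Proofs for Sections~\ref{sec:rate} and~\ref{sec:sample}}
\begin{lem}\label{lem:conc}
For every $\mu$, we have $\dMH(\mu,\hat\mu^N)\le\epsilon^N_\gamma$ with probability at least $1-\gamma$.
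\end{lem}
\begin{proof}
We use the following bound of Agrawal \cite[Theorem I.3]{agrawal}. If $\hat p$ is the empirical distribution of $N$ samples from a distribution $p$ on $k$ points, then $\E\exp(t\,\mathrm{KL}(\hat p\,\|\,p))\le(1-t/N)^{-(k-1)}$ for $0\le t<N$.

Fix $j$, and round each sample $w$ independently to $z\in\Gamma_j$ with probability $b_{j,z}(w)$. The rounded points are independent with distribution $\mu^{(j)}$. Their empirical distribution $\hat p$ has conditional mean $(\hat\mu^N)^{(j)}$ given the original sample. The Kullback--Leibler divergence is convex and dominates $\|\sqrt{\hat p}-\sqrt p\|_2^2$. So Jensen's inequality and the bound with $t=N/2$ give
\[
\E\exp\big(N\He_j(\mu,\hat\mu^N)^2/2\big)\le2^{|\Gamma_j|-1}\le\exp(2^m2^{jm}).
\]
By Markov's inequality, $\He_j(\mu,\hat\mu^N)>2^{jm/2}\epsilon^N_\gamma$ has probability at most $(\gamma/2)^{2^{jm}}$. These probabilities sum over $j\ge0$ to at most $\gamma$.
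\end{proof}

\begin{lem}\label{lem:mh}
Let $\dMH(\mu,\nu)\le\epsilon\le1$ and $\lambda\ge1$. Put $\psi_1(\epsilon)=\epsilon$, $\psi_2(\epsilon)=\epsilon\log(e/\epsilon)$, and $\psi_m(\epsilon)=\epsilon^{2/m}$ for $m\ge3$. Then
\[
\beta(\mu,\nu)\le C_m\psi_m(\epsilon),\qquad\kappa_\lambda(\mu,\nu)\le C_mH\lambda\,\psi_m(\epsilon).
\]
If $m=1$, then also $1\wedge\kappa_\lambda(\mu,\nu)\le C\sqrt\lambda\,H^{3/4}\epsilon$.
\end{lem}
\begin{proof}
Let $\|f\|_\infty\le1$ and $\Lip f\le\lambda$. The piecewise multilinear interpolants $I_jf=\sum_zf(z)b_{j,z}$ satisfy $\|f-I_jf\|_\infty\le\lambda2^{-j}$ and $I_{j+1}f-I_jf=I_{j+1}(f-I_jf)$. By Cauchy--Schwarz, $\|\nu^{(j)}-\mu^{(j)}\|_1\le2\He_j(\mu,\nu)\le2\cdot2^{jm/2}\epsilon$. Hence
\begin{equation}\label{eq:level}
|(\nu-\mu)I_0f|\le2\epsilon,\qquad|(\nu-\mu)(I_{j+1}f-I_jf)|\le C_m\lambda\epsilon\,2^{j(m/2-1)}.
\end{equation}
Let $l$ be the least integer with $2^{-l}\le\epsilon^{2/m}$. Sum \eqref{eq:level} over $j<l$, and bound the contribution of $f-I_lf$ by $2\lambda2^{-l}$. This gives $|(\nu-\mu)f|\le C_m\lambda\psi_m(\epsilon)$, which proves the first two claims.

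Now let $m=1$ and $f\in\cF_\lambda(\mu)$, and put $y=\sqrt\lambda H^{3/4}\epsilon$. This time choose $l$ with $\lambda\sqrt H\le2^l<2\lambda\sqrt H$. Summing \eqref{eq:level} over $j\ge l$ gives $H|(\nu-\mu)(f-I_lf)|\le Cy$. Write $p=\mu^{(l)}$ and $q=\nu^{(l)}$. Then
\[
\sum_zf(z)^2p(z)\le\mu\big(|f|+\lambda2^{-l}\big)^2\le4/H .
\]
Since $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, Cauchy--Schwarz gives
\[
H|(\nu-\mu)I_lf|\le4\sqrt H\He_l(\mu,\nu)+H\He_l(\mu,\nu)^2\le4\sqrt2\,y+2y^2 .
\]
Thus $\kappa_\lambda(\mu,\nu)\le C(y+y^2)$, which implies the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The event in Lemma~\ref{lem:conc} does not depend on $\alpha$, $L$, or $M$. On this event $\mu\in\cP$, and every $\nu\in\cP$ has $\dMH(\mu,\nu)\le2\epsilon^N_\gamma$. If $2\epsilon^N_\gamma>1$, then $\cE_m(\epsilon^N_\gamma)\ge H/2$, and the claim follows from \eqref{eq:cert} and $\tilde J_\cP\le H$. Otherwise, insert Lemma~\ref{lem:mh} with $\lambda=L^k$ in \eqref{eq:sandwich}, and apply \eqref{eq:cert} and Theorem~\ref{thm:main}.
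\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use the standard device of resampling unobserved atoms. Let $z_1,\dots,z_{2N}$ be independent and uniform on $\W$, and let $\mu=\frac1{2N}\sum_i\delta_{z_i}$. Generate the sample by drawing $N$ independent uniform indices. Let $U$ consist of the first $N$ indices that were not drawn. Form $\mu'$ by replacing $z_i$, $i\in U$, with fresh uniform points $z_i'$. The pairs $(\mu,\text{sample})$ and $(\mu',\text{sample})$ have the same distribution, and
\[
\mu'-\mu=\frac1{2N}\sum_{i\in U}(\delta_{z_i'}-\delta_{z_i}).
\]

Fix an integer $1\le q\le N^{1/m}$, and divide $\W$ into $q^m$ cubes $A$ of side $1/q$. Let $e_A(w)=q\operatorname{dist}(w,\mathbb R^m\setminus A)\in[0,1/2]$ and $Y_A=(\mu'-\mu)e_A$. Each $Y_A$ is distributed as a sum of $N$ independent symmetric terms bounded by $1/N$. Its variance $\sigma^2$ lies between $c_m/(Nq^m)$ and $1/(Nq^m)$. Since $q^m\le N$,
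\[
\E Y_A^4\le3\sigma^4+\sigma^2/N^2\le C_m\sigma^4,
\]
and H\"older's inequality gives $\E|Y_A|\ge c_m\sigma$. The sum $Z=\sum_A|Y_A|$ thus has $\E Z\ge c_mq^m\sigma$ and $\E Z^2\le(q^m\sigma)^2$. By the Paley--Zygmund inequality, $Z\ge c_m\sqrt{q^m/N}$ with probability at least $c_m$.

Put $a=\min\{\lambda/q,H^{-1/2}\}$. The function $a\sum_A\operatorname{sign}(Y_A)e_A$ is $\lambda$-Lipschitz and bounded by $H^{-1/2}$. It therefore lies in $\cF_\lambda(\mu)$, and $\kappa_\lambda(\mu,\mu')\ge HaZ$. For $\lambda\ge1$, choose
\[
\begin{array}{lll}
q=\min\{N,\lfloor\lambda\sqrt H\rfloor\},&t_\lambda=1\wedge\sqrt\lambda H^{3/4}N^{-1/2}&\text{if }m=1,\\[2pt]
q=\lfloor N^{1/m}\rfloor,&t_\lambda=1\wedge\lambda HN^{-1/m}&\text{if }m\ge2.
\end{array}
\]
In both cases, for some $b\in(0,1)$ depending only on $m$, the event $E_\lambda=\{\kappa_\lambda(\mu,\mu')\ge b\,t_\lambda\}$ has probability at least $b$.

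Let $\cE=\cE_m(N^{-1/2})=\sum_k\alpha^kt_{L^k}$ and $X=\sum_k\alpha^kt_{L^k}\mathbf 1_{E_{L^k}}$. Then $0\le X\le\cE$ and $\E X\ge b\cE$, so $X\ge b\cE/2$ with probability at least $b/2$. Since $D(\mu,\mu')\ge bX$, inequality \eqref{eq:twopoint} shows that on this event one of $\Reg_\mu(\pi)$ and $\Reg_{\mu'}(\pi)$ is at least $b^2\cE/3200$. That inequality uses only the countably many states $x_\vartheta$, so we may restrict the regrets to those states, which makes them measurable. The two regrets have the same distribution. Hence $\Reg_\mu(\pi)\ge b^2\cE/3200$ with probability at least $b/4$. The same then holds conditionally on some realization of $\mu$.
\end{proof}

\section{Proofs for Sections 4 and~\ref{sec:distances}}
\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Here $\theta\le\log_2(1/\alpha)\le2/H$, so $(2H)^\theta\le2$. Let $b\in\{L,\sqrt L\}$ and $\theta_b=\log(1/\alpha)/\log b$. Let $k^*\ge0$ be the least integer with $b^{k^*}r\ge1$, so that $\alpha^{k^*}\le r^{\theta_b}$. The terms of $\Psi_b(r)$ with $k\ge k^*$ sum to $H\alpha^{k^*}$. Since $\alpha b\ge7\sqrt2/8$, the earlier terms sum to at most $\alpha^{k^*-1}/(1-1/(\alpha b))\le H\alpha^{k^*}$. Thus $\Psi_b(r)\le2Hr^{\theta_b}$, which gives the bound on $\cE_m$.

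For the example, let $q=\lceil(HN)^{1/m}\rceil$, and let $\mu$ be uniform on $\Gamma=\{1/q,\dots,1\}^m$. Let $K\ge1$ be the least integer with $L^K\ge q$ and $H\alpha^K\le1$. Put $B=H\alpha^{n+K-1}\le1$. The labels are the nonempty sets $S\subseteq\Gamma$, and $\ell_S=1\wedge q\operatorname{dist}(\cdot,S)$.

During stages $t\le n$, the controller may buy one ticket per stage at cost $B/2$, until it first declines. At each stage $t\ge n+K$, it pays the minimum of $\ell_S(w_s)$ over the stages $s$ at which it bought a ticket, or $1$ if it bought none. There are no other costs. Since $\ell_S$ is $L^K$-Lipschitz, Lemma~\ref{lem:realize} gives a model in $\ML$.

Start at the label $S$ that equals the set of sample points. Consider a state at a stage $t\le n$ at which the controller has never declined and all past disturbances lie in $\Gamma\setminus S$. Discounted to stage $1$, declining now costs $B$. Under $\hat\mu^N$, buying one more ticket and then declining costs $\alpha^{t-1}B/2$, because the next disturbance lies in $S$. So every empirical optimal policy buys a ticket at such a state.

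Under $\mu$, each disturbance misses $S$ with probability at least $1-N/q^m\ge\alpha$. Since $\alpha^n\le1/2$, the expected discounted cost of the tickets is at least
\[
\frac B2\sum_{t\le n}\alpha^{2(t-1)}\ge\frac{3HB}{16}.
\]
Declining at once costs $B\le HB/8$, so the regret is at least $HB/16$. By minimality of $K$, $H\alpha^K\ge\alpha\min\{1,Hq^{-\theta}\}$. Finally, $q^{-\theta}\ge(2H)^{-\theta}N^{-\theta/m}\ge N^{-\theta/m}/2$, $\alpha^{n-1}\ge1/e$, and $\alpha/(32e)\ge1/100$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wass}]
Let $\hat p=\hat\mu^N(\{1\})$. Each of the three distances between $\mu$ and $\hat\mu^N$ is at least $\frac23|\hat p-\frac12|$. We claim that
\[
\Pr\big(|\hat p-\tfrac12|\le1/(8\sqrt N)\big)\le\tfrac12 .
\]
For $N<16$ this event forces $\hat p=1/2$, which has probability at most $1/2$. For $N\ge16$ it allows at most $\sqrt N/2$ values of $N\hat p$, each of probability at most $1/\sqrt N$. The radius of $\cP$ is therefore at least $r=1/(12\sqrt N)$.

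It follows that $\cP$ contains the distribution $\nu$ obtained by moving each atom of $\hat\mu^N$ inward by $r$. The function $1\wedge\lambda\operatorname{dist}(\cdot,\{0,1\})$ vanishes $\mu$-almost surely, so it lies in $\cF_\lambda(\mu)$. Hence $\kappa_\lambda(\mu,\nu)\ge H(1\wedge\lambda r)$, and
\[
D(\mu,\cP)\ge\Psi_L(Hr)\ge\Psi_L(HN^{-1/2})/12 .
\]
The lower bound in Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
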